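\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,epigraph,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On the self-calibration of sequential $f$-divergence posteriors}
\author{Claude}
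\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalized posteriors that absorb observations one at a time, each through a variational problem regularized by an $f$-divergence from a tempered copy of the previous posterior. We prove a Bernstein--von Mises theorem for Lipschitz losses, which need not be smooth or come from a correct model. In contrast with one-shot $\alpha$-divergence posteriors, the limit is Gaussian at scale $n^{-1/2}$, and the divergence enters it only through one index $\alpha$. Credible regions have exact asymptotic coverage if and only if $(1-2\gamma)\eta H=(\alpha-\gamma)J$. Here $\gamma$ is the tempering exponent, $\eta$ the regularization strength, $H$ the curvature of the population loss and $J$ the covariance of the loss gradient. At $\alpha=\gamma=1/2$ this condition always holds. Symmetric divergences therefore give posteriors that are calibrated under misspecification for every sufficiently large $\eta$, with no gradients, covariance estimates or resampling. When $J$ is not proportional to $H$, no other choice meets the condition, and in particular KL does not. We give explicit thresholds on $\eta$ for almost sure consistency. For the Jeffreys divergence and all but one value of $\eta$, we show that the posterior either fails to concentrate or is calibrated.
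\end{abstract}

\tableofcontents

\section{Introduction}

\begingroup
\setlength{\epigraphwidth}{0.8\textwidth}
\setlength{\epigraphrule}{0pt}
\epigraph{\itshape The applied statistician should be Bayesian in principle and calibrated to the real world in practice [\dots]}{\textsc{Donald B. Rubin}, 1984, \cite{Rub84}}
\endgroup

In a regular and correctly specified model, Bayes' rule produces credible regions that are also confidence regions, and it does so without any estimate of a sampling distribution. This property is lost when the model is wrong or the likelihood is replaced by a loss function \cite{BHW16}. The posterior covariance then reflects only the curvature $H$ of the population loss, while the sampling error also depends on the covariance $J$ of the loss gradient. No learning rate reconciles the two unless $J$ is a multiple of $H$.

Generalized Variational Inference (GVI) \cite{KJD22} offers a further choice, namely the divergence that ties the posterior to the prior. Casado-Telletxea and Rivasplata \cite{CR26} recently showed that this choice can make coverage much worse. If the Kullback--Leibler (KL) divergence is replaced by an $\alpha$-divergence with $\alpha\neq1$, the limit is not Gaussian, the width is not of order $n^{-1/2}$, and coverage tends to zero or one even in a correct model.

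In this paper we show that the choice of divergence can also repair coverage. An update based on KL gives the same answer whether the data are absorbed together or one at a time, and other $f$-divergences lack this property. We find that the one-at-a-time posterior is Gaussian at the usual scale, and that its covariance depends on $J$ as well as on $H$. With a symmetric divergence and a fixed tempering schedule, this covariance equals the sampling covariance of the posterior mean, whatever $H$ and $J$ are. Thus $\alpha=1$ is the distinguished order for one-shot updates in a correct model, while $\alpha=1/2$ is the distinguished order for sequential updates under misspecification.

\subsection{Contributions and related work}

Asymptotic normality and miscalibration of KL-based posteriors are established in \cite{CH03,KV12,Mil21}; see \cite{Jew26} for a recent review. One group of remedies selects a scalar learning rate \cite{SM19,LHW19}, or one rate for each block of parameters \cite{WMD23}. A second group obtains exact coverage by estimating $J$, and sometimes $H$, and inserting the estimate into the posterior, its draws or the loss \cite{Mul13,Sha14,FDK23,TT25}. A third group uses random reweighting of the data \cite{LHW19,FXY18}. The last two groups can attain the sandwich covariance $H^{-1}JH^{-1}$. Our covariance is in general larger, by an amount given in \eqref{eq:efficiency}. In exchange, calibration comes from the belief update itself. We know of no earlier deterministic update that uses only loss values and a scalar learning rate and has exact coverage for general $H$ and $J$.

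The solution of a single $f$-divergence GVI problem is known \cite{Alq21,WN26}, and its asymptotics for $\alpha$-divergences are the subject of \cite{CR26}, which is the closest work to ours. The difference between one-shot and sequential $f$-divergence updates is usually regarded as a defect \cite{BHW16,SLM26}. Online Bernstein--von Mises (BvM) theorems are available for Gaussian approximations of the Bayesian update \cite{LCKC26}. Multiplicative updates with a second-order term in the loss have been used to obtain regret bounds \cite{CMS07}. Our tempering step is exponential forgetting \cite{KZ93} with a factor larger than one. The proofs combine Laplace's method, as in \cite{Mil21,CR26}, with linearization arguments from stochastic approximation \cite{Fab68} and with the central condition of \cite{EGM15}.

We prove the following.
\begin{enumerate}
\item \textbf{A sequential BvM theorem.} For smooth $f$-divergences and possibly nonsmooth losses, we identify the Gaussian limit of the posterior and the sampling law of its mean (Theorem \ref{thm:bvm}).

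\item \textbf{Self-calibration at $\alpha=\gamma=1/2$.} We characterize when the two limits agree. One choice of index and tempering works for all $H$ and $J$, and it is the only one that works when they are not proportional (Corollary \ref{cor:coverage}).

\item \textbf{Global guarantees.} We prove almost sure consistency above explicit thresholds on $\eta$, and construct divergences that approach the smallest possible threshold (Theorem \ref{thm:consistency}). For the Jeffreys divergence, concentration implies calibration at every noncritical $\eta$. This yields a calibrated procedure that needs no knowledge of the threshold (Theorem \ref{thm:transition} and Corollary \ref{cor:free}).
\end{enumerate}

Section \ref{sec:prelim} defines the update and the notion of calibration. Section \ref{sec:main} states the results, Section \ref{sec:example} applies them to median regression, and Section \ref{sec:concl} discusses their limitations. The proofs are in Appendix \ref{app}.

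\section{Preliminaries}\label{sec:prelim}

\subsection{Sequential generalized variational inference}

Let $\Theta\subset\R^d$ be compact and convex, let $\Pi$ be a prior on $\Theta$, and let $X,X_1,X_2,\dots$ be i.i.d. The target $\theta_0$ is the minimizer of the population loss $\ell_\PP(\theta):=\E\ell(\theta,X)$. We assume that it is unique and lies in the interior of $\Theta$. For symmetric matrices, $\prec$ and $\preceq$ denote the Loewner order.

We consider divergences $D_f(Q\|P)=\int f(dQ/dP)\,dP$, for $Q\ll P$, where $f\in C^4(0,\infty)$, $f''>0$, $f(1)=f'(1)=0$, $f''(1)=1$ and $f(0):=f(0+)$. Put
\[
\phi:=(f')^{-1},\qquad \psi:=\log\phi,\qquad \alpha:=2+f'''(1).
\]
We call $\alpha$ the \emph{index} of $f$. Up to a change of scale it is the usual index of information geometry \cite{AN00}. Differentiation gives
\begin{equation}\label{eq:psi}
\psi(y)=y+\frac{1-\alpha}{2}y^2+O(|y|^3).
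\end{equation}
The $\alpha$-divergence, for which $f''(t)=t^{\alpha-2}$, has index $\alpha$. Every symmetric divergence has index $1/2$, because $f(t)=tf(1/t)$ forces $f'''(1)=-3/2$.

Fix a regularization strength $\eta>0$ and a tempering exponent $\gamma\in[0,1)$. Starting from $P_1:=\Pi$, the \emph{sequential posterior} $Q_n$ is defined by
\begin{align}
Q_n&:=\underset{Q\ll P_n}{\arg\min}\left\{\int\ell(\theta,X_n)\,dQ+\eta D_f(Q\|P_n)\right\},\label{eq:step}\\
\frac{dP_{n+1}}{d\Pi}&\propto\left(\frac{dQ_n}{d\Pi}\right)^{\tau_{n+1}},\qquad \tau_{n+1}:=\left(1+\frac1n\right)^{\gamma}.\label{eq:temper}
\end{align}
The recursion uses only values of the loss, and it does not depend on how $\Theta$ is parametrized.

\begin{remark}
Three cases deserve mention.
\begin{enumerate}
\item[(a)] For KL and $\gamma=0$, $Q_n$ is the Gibbs posterior with learning rate $1/\eta$.
\item[(b)] For general $f$ and $\gamma=0$, each posterior is the prior for the next observation. The result differs from the \emph{one-shot} posterior of \cite{CR26}, which minimizes $\sum_{i\le n}\int\ell(\theta,X_i)\,dQ+\eta D_f(Q\|\Pi)$.
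\item[(c)] For $\gamma=1/2$, the posterior is sharpened by a power of about $1+1/(2n)$ between observations.
\end{enumerate}
\end{remark}

\subsection{Asymptotic analysis}

Let $m_n$ and $\Sigma_n$ be the mean and covariance matrix of $Q_n$, and let
\[
\cC:=\{Q_n\text{ converges weakly to the point mass at }\theta_0\}
\]
be the event of consistency. For a Borel set $S\subseteq\R^d$ whose boundary has Lebesgue measure zero, consider the credible region
\[
C_n:=m_n+\Sigma_n^{1/2}S,\qquad\text{with nominal level }1-\beta:=\cN(0,I_d)(S).
\]
We say that $(Q_n)$ is \emph{calibrated} if, for every such $S$,
\[
Q_n(C_n)\to1-\beta\ \text{ in probability}\qquad\text{and}\qquad\PP(\theta_0\in C_n)\to1-\beta.
\]
It is \emph{calibrated on an event $\cE$} if this holds under $\PP(\cdot\mid\cE)$. The definition covers ellipsoids and intervals for linear functionals, at all levels. Under Theorem \ref{thm:bvm}, equal-tailed intervals are asymptotically equivalent to intervals of this form.

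\section{Main results}\label{sec:main}

The first three assumptions are in force throughout.

\begin{assumption}[Regular loss]\label{ass:loss}
There are measurable functions $L\ge1$ and $g$, with $\|g\|\le L$, such that:
\begin{enumerate}
\item[(i)] $|\ell(\theta,x)-\ell(\theta',x)|\le L(x)\|\theta-\theta'\|$ and $\E L^8<\infty$;
\item[(ii)] $\E[L^5\omega_\delta]=O(\delta)$ as $\delta\to0$, where
\[
\omega_\delta(x):=\sup_{0<\|\theta-\theta_0\|\le\delta}\frac{|\ell(\theta,x)-\ell(\theta_0,x)-g(x)^\top(\theta-\theta_0)|}{\|\theta-\theta_0\|};
\]
\item[(iii)] $\ell_\PP(\theta_0+h)-\ell_\PP(\theta_0)=\frac12h^\top Hh+o(\|h\|^2)$, and both $H$ and $J:=\E[gg^\top]$ are positive definite.
\end{enumerate}
\end{assumption}

Condition (ii) holds for twice differentiable losses whose derivatives have envelopes with enough moments. It also allows kinks, as in Section \ref{sec:example}.

\begin{assumption}[Prior]\label{ass:prior}
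$\Pi$ has a continuous and positive density $\pi$ on $\Theta$.
\end{assumption}

\begin{assumption}[Compatible divergence]\label{ass:div}
Some closed interval $I\subseteq f'((0,\infty))$ contains all values of $(\ell(\theta,x)-\ell(\theta',x))/\eta$. On $I$, the derivative $\psi'''$ is bounded, and $\psi'$, $|\psi''|/\psi'$ and $|\phi''|/\phi'$ are at most a constant $K$.
\end{assumption}

If the loss differences are bounded, every $f$ satisfies Assumption \ref{ass:div} for large $\eta$, with $I$ and $K$ independent of $\eta$. The following two divergences have index $1/2$ and satisfy it with $I=\R$, hence for every loss and every $\eta$.
\begin{itemize}
\item The \emph{Jeffreys divergence} is $\frac12D_{\mathrm{KL}}(Q\|P)+\frac12D_{\mathrm{KL}}(P\|Q)$. Here $f'(t)=\frac12(\log t+1-1/t)$. Writing $z=(1+e^{-\psi})^{-1}\in(0,1)$, we have $\psi'=2z$, $\psi''/\psi'=2z(1-z)$ and $\phi''/\phi'=2z(2-z)$, and $\psi'''$ is a polynomial in $z$. So $K=2$.
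\item For $\eps\in(0,1]$, the \emph{perturbed KL divergence} is generated by $f^{(\eps)}(t):=\int_1^t\psi^{-1}(\log s)\,ds$, where
\begin{equation}\label{eq:feps}
\psi(y)=y+\frac{\eps^2}{2}\left(1-e^{-y^2/(2\eps^2)}\right).
\end{equation}
Since $|\psi'-1|\le\eps/2$ and $|\psi''|\le1/2$, we may take $K=3$.
\end{itemize}

The last assumption prevents a posterior concentrated at $\theta_0$ from being drawn elsewhere. It is verified in Subsections \ref{sub:consistency} and \ref{sub:transition}.

\begin{assumption}[Stability]\label{ass:stable}
For some $c>0$ and all $\theta\in\Theta$,
\[
\Psi(\theta):=\E\,\psi\left(\frac{\ell(\theta_0,X)-\ell(\theta,X)}{\eta}\right)\le-c\|\theta-\theta_0\|^2.
\]
\end{assumption}

\subsection{The Gaussian limit}

We begin with the known form of a single step \cite{Alq21,WN26}.

\begin{proposition}[Explicit update]\label{prop:step}
Problem \eqref{eq:step} has the unique solution
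\[
\frac{dQ_n}{dP_n}(\theta)=\phi\left(\frac{\kappa_n-\ell(\theta,X_n)}{\eta}\right),
\]
where $\kappa_n$ is the unique number in the range of $\ell(\cdot,X_n)$ for which $Q_n$ has mass one.
\end{proposition}

The normalizer $\kappa_n$ depends on the whole of $P_n$, and it does not factor out as it does for KL. So $Q_n$ follows a nonlinear recursion on measures, and its log-density is not a sum of independent terms. Define
\begin{equation}\label{eq:A}
A:=\frac{1}{1-\gamma}\left(\frac H\eta-(1-\alpha)\frac{J}{\eta^2}\right).
\end{equation}
Assumption \ref{ass:stable} implies $A\succ0$; see \eqref{eq:Psi-local}.

\begin{theorem}\label{thm:bvm}
Suppose Assumption \ref{ass:stable} holds and $A\prec2H/\eta$. Let $V$ be the unique solution of
\begin{equation}\label{eq:lyap}
\eta^{-1}(HVA+AVH)-AVA=\eta^{-2}J.
\end{equation}
Conditionally on any event $\cE\subseteq\cC$ of positive probability, the following hold.
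\begin{enumerate}
\item[(1)] The density of $\sqrt n(\theta-m_n)$, with $\theta\sim Q_n$, converges in $L^1(\R^d)$ to that of $\cN(0,A^{-1})$, and $n\Sigma_n\to A^{-1}$, both in probability.
\item[(2)] $\sqrt n(m_n-\theta_0)\Rightarrow\cN(0,V)$.
\item[(3)] $\sum_n n^{-1}\tr\Sigma_n<\infty$ almost surely.
\end{enumerate}
\end{theorem}

For example, take an $\alpha$-divergence of any order, $\gamma=0$, bounded $L$ and large $\eta$. Theorem \ref{thm:consistency} below shows that the hypotheses hold and that $\PP(\cC)=1$. The non-Gaussian limits, unusual rates and prior-dependent widths of \cite{CR26} therefore disappear when the same update is applied to one observation at a time.

The appearance of $J$ in \eqref{eq:A} has an informal explanation. Once the posterior is concentrated, the argument of $\psi$ in step $n$ is close to $-g(X_n)^\top(\theta-m_{n-1})/\eta$. The quadratic term of \eqref{eq:psi} then subtracts $(1-\alpha)g(X_n)g(X_n)^\top/\eta^2$ from the posterior precision. The update thus accumulates outer products of gradients without computing them.

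\subsection{The $\alpha=\gamma=1/2$ case}

\begin{corollary}[Frequentist coverage]\label{cor:coverage}
Under the conditions of Theorem \ref{thm:bvm}, $(Q_n)$ is calibrated on $\cE$ if and only if
\begin{equation}\label{eq:criterion}
(1-2\gamma)\,\eta H=(\alpha-\gamma)\,J.
\end{equation}
If $J$ is not a multiple of $H$, this is equivalent to $\alpha=\gamma=1/2$. When $\alpha=\gamma=1/2$, both \eqref{eq:criterion} and the hypothesis $A\prec2H/\eta$ hold automatically, and
\begin{equation}\label{eq:V}
V=A^{-1}=\left(\frac{2H}{\eta}-\frac{J}{\eta^2}\right)^{-1}.
\end{equation}
\end{corollary}

For the Gibbs posterior, \eqref{eq:criterion} is the familiar requirement $\eta H=J$. Changing $\eta$ rescales that posterior but leaves the sampling law of its centre unchanged. At $\alpha=\gamma=1/2$, changing $\eta$ affects both in exactly the same way.

The matrix in \eqref{eq:V} satisfies
\begin{equation}\label{eq:efficiency}
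HJ^{-1}H-A=\left(H-\frac J\eta\right)J^{-1}\left(H-\frac J\eta\right),\qquad A-\frac H\eta=\frac{\eta H-J}{\eta^2}.
\end{equation}
By the first identity, the loss of precision relative to the empirical loss minimizer is of second order in $\eta H-J$. It vanishes when $H=J$ and $\eta=1$, as in a correct model. If $j_-$ and $j_+$ are the extreme eigenvalues of $H^{-1}J$, the choice $\eta=(j_-+j_+)/2$ has relative efficiency at least $4j_-j_+/(j_-+j_+)^2$ in every direction.

The second identity gives a comparison with the Gibbs posterior, which avoids undercoverage in all directions exactly when $J\preceq\eta H$. Whenever it does, the calibrated posterior with the same $\eta$ is at least as narrow in every direction.

\begin{remark}[One-shot updates]
The authors of \cite{CR26} ask whether a data-dependent $\eta_n$ can restore coverage. Under misspecification it cannot do so for all regions. Take $\ell(\theta,x)=\|\theta-x\|^2/2$, $X\sim\cN(0,\diag(1,4))$ and the uniform prior on the unit disc. By the conditional Jensen inequality, the density of a one-shot posterior is a function of the empirical loss, hence of $\|\theta-\bar X_n\|$, whatever $f$ and $\eta_n$ are. If this posterior is consistent, the mass of the cone $\{|\theta_1-\bar X_{n,1}|>|\theta_2-\bar X_{n,2}|\}$ tends to $1/2$. The coverage of the cone is $\frac2\pi\arctan\frac12\approx0.295$.
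\end{remark}

\subsection{Almost sure consistency}\label{sub:consistency}

We now remove the conditioning on $\cC$. The \emph{central condition} \cite{EGM15} holds at rate $\lambda>0$ if
\[
\E\exp\{-\lambda(\ell(\theta,X)-\ell(\theta_0,X))\}\le1\qquad\text{for all }\theta\in\Theta.
\]
It holds with $\lambda=1$ for the negative log-likelihood of a correct model. It holds for some $\lambda>0$ whenever $\E e^{tL}<\infty$ for some $t>0$, as follows from $e^{-y}\le1-y+y^2e^{|y|}$ and the quadratic growth of $\ell_\PP$.

\begin{theorem}\label{thm:consistency}
Let $\gamma\in[0,1)$. In each of the following cases, Assumption \ref{ass:stable} holds and $\PP(\cC)=1$.
\begin{enumerate}
\item[(1)] The central condition holds at rate $\lambda$, and $\eta>K/\lambda$.
\item[(2)] $\eta>j_+/2$ and $f=f^{(\eps)}$ with $\eps\le\eps_0$, where $\eps_0>0$ is a deterministic constant that may depend on the problem and on $\eta$.
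\end{enumerate}
Conversely, if $f$ has index $1/2$ and $\eta<j_+/2$, then $\PP(\cC)=0$.
\end{theorem}

Together with Corollary \ref{cor:coverage}, this gives the main unconditional statement.

\begin{corollary}[Self-calibration]\label{cor:self}
Let $\gamma=1/2$. The sequential posterior is calibrated, with limiting covariance \eqref{eq:V}, in each of the following cases:
\begin{enumerate}
\item[(a)] the Jeffreys divergence with any $\eta>2/\lambda$, under the central condition at rate $\lambda$;
\item[(b)] any symmetric $f$-divergence, such as the Hellinger divergence, with any sufficiently large $\eta$, if $L$ is bounded;
\item[(c)] the perturbed KL divergence with any $\eta>j_+/2$, for all sufficiently small $\eps$.
\end{enumerate}
\end{corollary}

Case (c) needs no exponential moment. It includes the choice $\eta=(j_-+j_+)/2$, and the whole range $j_+/2<\eta<j_+$ in which the Gibbs posterior undercovers.

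\subsection{The phase transition in $\eta$}\label{sub:transition}

A Gibbs posterior with too small an $\eta$ concentrates and undercovers. For the Jeffreys divergence, too small an $\eta$ is visible in the posterior itself.

\begin{theorem}\label{thm:transition}
Take the Jeffreys divergence and $\gamma=1/2$. There is a critical value $\eta_c\in[j_+/2,\infty)$ such that, for every $\eta\ne\eta_c$, the events
\[
\cC,\qquad\{\Sigma_n\to0\},\qquad\Big\{\sum_nn^{-1}\tr\Sigma_n<\infty\Big\}
\]
coincide up to null sets. They have probability zero if $\eta<\eta_c$, and Assumption \ref{ass:stable} holds if $\eta>\eta_c$. Consequently, for every $\eta\neq\eta_c$,
\begin{equation}\label{eq:failsafe}
\PP\Big(\lim_k\Sigma_k=0\ \text{ and }\ \theta_0\notin C_n\Big)\longrightarrow\beta\,\PP\Big(\lim_k\Sigma_k=0\Big).
\end{equation}
Under the central condition at rate $\lambda$, $\eta_c\le1/(2\lambda)$.
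\end{theorem}

In a correct model with $H=J$, this gives $\eta_c=1/2$. In general it allows $\eta$ to be selected by asking only that the posterior concentrate.

\begin{corollary}[Unknown threshold]\label{cor:free}
Suppose the central condition holds at some rate. Let $\eta_k\to\infty$ be a fixed sequence that avoids $\eta_c$. Let $Q_n^{(k)}$, with covariance $\Sigma^{(k)}_n$, be the posterior of Theorem \ref{thm:transition} for $\eta=\eta_k$. Let $k_n$ be the smallest minimizer over $k\ge1$ of
\[
k+\Big\lceil\sum_{i\le n}i^{-1}\tr\Sigma_i^{(k)}\Big\rceil.
\]
Then $k_n$ is almost surely eventually constant, and $(Q_n^{(k_n)})$ is calibrated.
\end{corollary}

The sequence $\eta_k=2^k\eta_0$ avoids $\eta_c$ for all but countably many $\eta_0$.

\section{Example: heteroscedastic median regression}\label{sec:example}

Let $X=(T,Y)$ and $\ell(\theta,X)=|Y-T^\top\theta|$. Suppose that $\E\|T\|^8<\infty$ and that $Y$ has a bounded conditional density $p(y\mid T)$, continuous in $y$. With $L=1+\|T\|$ and $g=-\operatorname{sign}(Y-T^\top\theta_0)T$, we have
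\[
\omega_\delta\le2\|T\|\,\mathbf 1\{|Y-T^\top\theta_0|\le\delta\|T\|\}.
\]
Hence Assumption \ref{ass:loss} holds as soon as
\[
H=2\,\E[p(T^\top\theta_0\mid T)\,TT^\top]\qquad\text{and}\qquad J=\E[TT^\top]
\]
are positive definite. The matrix $H$ involves an unknown conditional density, which the sequential posterior never needs to estimate.

For a concrete case, let $T$ be uniform on the two coordinate vectors of $\R^2$. Let the errors be Laplace with scale $1$ in the first group and $1/2$ in the second. Then $H=\diag(1/2,1)$ and $J=I_2/2$, so $(j_-,j_+)=(1/2,1)$ and the sandwich covariance is $\diag(2,1/2)$. The central condition holds with $\lambda=1$, because its integrand is a likelihood ratio in the first group and the square root of one in the second. Corollary \ref{cor:self} applies to the Jeffreys divergence for $\eta>2$, and to a perturbed KL divergence for each $\eta>1/2$.

\begin{table}[ht]
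\centering
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{Gibbs posterior}&\multicolumn{2}{c}{Sequential, $\alpha=\gamma=1/2$}\\
$\eta$&$n\times$variance&coverage&$n\times$variance&coverage\\
\midrule
$3/4$&$(1.5,\ 0.75)$&$(0.910,\ 0.984)$&$(2.25,\ 0.563)$&$(0.95,\ 0.95)$\\
$1$&$(2,\ 1)$&$(0.950,\ 0.994)$&$(2,\ 0.667)$&$(0.95,\ 0.95)$\\
$3$&$(6,\ 3)$&$(0.999,\ 1.000)$&$(3.6,\ 1.636)$&$(0.95,\ 0.95)$\\
\bottomrule
\end{tabular}
\caption{Limiting posterior variances and coverage of $95\%$ intervals for the two coordinates. The entries are computed from the limit laws and are not simulation results.}\label{tab}
\end{table}

Table \ref{tab} lists the resulting limits. No value of $\eta$ calibrates both Gibbs intervals, whereas the sequential intervals have nominal coverage in every row. At $\eta=3/4$ they are longer than the sandwich intervals by the factor $\sqrt{9/8}\approx1.06$.

\section{Conclusions and future work}\label{sec:concl}

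Sequential $f$-divergence posteriors are asymptotically Gaussian, and the third derivative of $f$ at one determines how their covariance responds to the variability of the loss. At $\alpha=\gamma=1/2$ this response is exactly what frequentist coverage requires. The divergence in GVI can therefore correct the effect of model misspecification on coverage.

This has costs. The posterior depends on the order of the observations, and its mean is less efficient than the empirical loss minimizer unless $J=\eta H$. Our theorems concern i.i.d.\ data and a compact parameter set of fixed dimension, and they give no rate for the coverage error. The recursion \eqref{eq:Z} suggests that convergence is slow when $\eta$ is much larger than $j_-$.

Two questions seem especially worth pursuing. The first is the probability that the Jeffreys posterior concentrates when $\eta_c<\eta\le2/\lambda$, which we have not determined. The second is whether self-calibration survives when each step is computed with particles or restricted to a parametric family.

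\appendix
\section{Proofs for the main results}\label{app}

We first fix notation and prove four lemmas. By translating $\Theta$ and dividing the loss by $\eta$, we take $\theta_0=0$ and $\eta=1$ unless stated otherwise. Write $u(\theta):=\ell(\theta,X)-\ell(0,X)$, so that $\Psi(\theta)=\E\psi(-u(\theta))$. A subscript $i$ on a function of $X$ means evaluation at $X_i$. We write $\E_i$ for expectation given $\mathcal F_i:=\sigma(X_1,\dots,X_i)$. The positive constants $c,C$ are deterministic and may change from line to line.

Assumption \ref{ass:loss} gives
\begin{equation}\label{eq:basic}
\begin{gathered}
\E g=0,\qquad \E u(\theta)\ge c\|\theta\|^2,\\
\E u(\theta)^2=\theta^\top J\theta+O(\|\theta\|^3),\qquad \E\min\{u(\theta)^2,1\}\ge c\|\theta\|^2.
\end{gathered}
\end{equation}
Near zero, the last bound follows from the third and from $\E|u|^3=O(\|\theta\|^3)$. Away from zero it follows from continuity, compactness and $\E u(\theta)>0$. By \eqref{eq:psi},
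\begin{equation}\label{eq:Psi-local}
\Psi(\theta)=-\frac{1-\gamma}{2}\,\theta^\top A\theta+o(\|\theta\|^2).
\end{equation}

Let $k\in C^2(\R)$ satisfy $k(0)=0$ and $k''>0$, and let $a>b>0$. The derivative of $k(ay)/a-k(by)/b$ has the sign of $y$, and its second derivative at zero is positive. So this function is at least $c\min\{y^2,1\}$. Whenever the expectations are finite, it follows that
\begin{equation}\label{eq:gap}
b^{-1}\E k(-bu(\theta))\le a^{-1}\E k(-au(\theta))-c\|\theta\|^2.
\end{equation}

Put $v_i:=\kappa_i-\ell(0,X_i)$, $\rho_n:=dQ_n/d\Pi$ and $w_{ni}:=\tau_{i+1}\cdots\tau_n=(n/i)^\gamma$. By Proposition \ref{prop:step}, whose proof below uses none of the lemmas,
\begin{equation}\label{eq:F}
F_n(\theta):=\log\frac{\rho_n(\theta)}{\rho_n(0)}=\sum_{i\le n}w_{ni}\big[\psi(v_i-u_i(\theta))-\psi(v_i)\big].
\end{equation}
The numbers $v_i$, $-u_i(\theta)$ and $v_i-u_i(\theta)$ all lie in $I$.

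For a sequence $(a_i)$ with partial sums $S_k$, define $\langle a_i\rangle_n:=\frac{1-\gamma}{n}\sum_{i\le n}w_{ni}a_i$. Summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_{i\le n}w_{ni}a_i\Big|\le|S_n|+\gamma n^\gamma\sum_{k<n}k^{-\gamma-1}|S_k|.
\end{equation}
Since $\langle1\rangle_n\to1$, it follows that $S_k/k\to a$ implies $\langle a_i\rangle_n\to a$. Strong laws of large numbers therefore carry over to these weighted averages.

For a probability measure $P$ and a point $a$, define the sub-Gaussian radius
\[
s_a(P):=\inf\Big\{s>0:\int e^{\|\theta-a\|^2/s^2}dP\le2\Big\}.
\]
For $P$ on $\Theta$ and $a\in\Theta$, it is at most $2\operatorname{diam}\Theta$. Moreover, for every $\eps>0$,
\begin{equation}\label{eq:orlicz}
\int\|\theta-a\|^2dP\le s_a(P)^2\le\eps+C_\eps\int\|\theta-a\|^2dP.
\end{equation}
For the upper bound, $e^{\|\theta-a\|^2/\eps}\le1+C'_\eps\|\theta-a\|^2$ on $\Theta$, so either $s_a(P)^2\le\eps$ or the integral exceeds $1/C'_\eps$.

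Let $\mu_i$ be the mean of $P_i$, and put $\sigma_i:=s_0(P_i)$ and $\tilde\sigma_i:=s_{\mu_i}(P_i)$. These are $\mathcal F_{i-1}$-measurable. The triangle inequality for the sub-Gaussian norm gives $\sigma_i\le\tilde\sigma_i+2\|\mu_i\|$.

\begin{lemma}[The normalizer]\label{lem:step}
With constants depending on $f$ only through $K$,
\[
|v_i|\le CL_i,\qquad\Big|v_i-\int u_i\,dP_i\Big|\le CL_i^2\min\{\sigma_i,\tilde\sigma_i\}^2,\qquad|v_i|\le CL_i^2\sigma_i.
\]
Moreover, $\psi(-u)\le K^{-1}(e^{-Ku}-1)$ and $\psi(v_i)\ge K^{-1}\int(1-e^{-Ku_i})\,dP_i$.
\end{lemma}

\begin{proof}
The first bound holds because $v_i$ lies in the range of $u_i$. Both $k=\phi-1$ and $k=\psi$ satisfy $k(0)=0$, $k'(0)=1$ and $|k''|\le Kk'$. Hence $e^{-K|y|}\le k'(y)\le e^{K|y|}$, and
\begin{equation}\label{eq:sandwich}
K^{-1}(1-e^{-Ky})\le k(y)\le K^{-1}(e^{Ky}-1),\qquad y\in I.
\end{equation}
Since $\int(\phi(v_i-u_i)-1)\,dP_i=0$, we obtain $e^{\pm Kv_i}\le\int e^{\pm Ku_i}dP_i$. Together with \eqref{eq:sandwich} for $\psi$, this proves the last two claims.

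If a random variable $U$ satisfies $\E e^{U^2/s^2}\le2$, then $\log\E e^{t(U-\E U)}\le Ct^2s^2$ for all real $t$ \cite[Proposition 2.5.2 and Lemma 2.6.8]{Ver18}. Apply this under $P_i$ to $U=u_i-u_i(a)$, with $s=L_is_a(P_i)$, $a\in\{0,\mu_i\}$ and $t=\pm K$. This gives the second bound. The third follows because $|\int u_i\,dP_i|\le L_i\sigma_i$ and $\sigma_i$ is bounded.
\end{proof}

Let $\mathcal L$ be the random set of uniform limit points of $(1-\gamma)F_n/n$, and let $\bar\sigma^2:=\limsup_n\langle\sigma_i^2\rangle_n$.

\begin{lemma}[Global behaviour]\label{lem:global}
The following hold almost surely, with constants depending on $f$ only through $K$.
\begin{enumerate}
\item[(a)] The functions $F_n/n$ are equi-Lipschitz, and $\log(dP_{n+1}/dQ_n)$ is bounded uniformly in $n$ and $\theta$. Along a subsequence with limit $F\in\mathcal L$, the mass that $Q_n$ and $P_{n+1}$ give to any neighbourhood of $\arg\max F$ tends to one.
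\item[(b)] $\limsup_n\langle\E_{i-1}\psi(v_i)\rangle_n\le0$.
\item[(c)] Every $F\in\mathcal L$ satisfies $|F(\theta)-\Psi(\theta)|\le C\bar\sigma\|\theta\|$.
\item[(d)] If $\psi(y)\ge y$ on $I$, then $\bar\sigma^2\le C\limsup_n\langle\tilde\sigma_i^2\rangle_n$.
\item[(e)] On $\cC$ we have $\sigma_n\to0$, hence $\bar\sigma=0$. If $\bar\sigma=0$, then $\Psi\le0$. If $\bar\sigma=0$ and Assumption \ref{ass:stable} holds, then $\cC$ occurs.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:F}, $F_n$ vanishes at zero and has Lipschitz constant at most $K\sum_iw_{ni}L_i=O(n)$. Thus $(\tau_{n+1}-1)F_n$ is uniformly bounded, which gives the second claim. The third is Laplace's principle, since $\Pi$ has full support.

(b) Let $M_n:=\log\max\rho_n\ge0$, and let $\Lambda$ be a common Lipschitz constant of the $F_n/n$. For every $r>0$,
\[
1=\int\rho_n\,d\Pi\ge e^{M_n-n\Lambda r}\inf_{\theta\in\Theta}\Pi(B_r(\theta)).
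\]
The infimum is positive, so $M_n=o(n)$. Since $\int\rho_{n-1}^{\tau_n}d\Pi\le e^{(\tau_n-1)M_{n-1}}$, we have
\[
\log\rho_n(0)\ge\tau_n\log\rho_{n-1}(0)+\psi(v_n)-(\tau_n-1)M_{n-1},
\]
and the last term tends to zero. Iterating gives $\sum_iw_{ni}\psi(v_i)\le M_n+o(n)=o(n)$. Finally, $|\psi(v_i)|\le CL_i$, so the strong law for martingale differences bounded in $L^2$ lets us replace $\psi(v_i)$ by $\E_{i-1}\psi(v_i)$.

(c) Since $|\psi''|\le K^2$, Lemma \ref{lem:step} gives
\[
|\psi(v_i-u_i)-\psi(v_i)-\psi(-u_i)|\le K^2|u_i||v_i|\le C\|\theta\|L_i^3\sigma_i.
\]
By Cauchy--Schwarz, $\limsup\langle L_i^3\sigma_i\rangle_n\le(\E L^6)^{1/2}\bar\sigma$. Apply the strong law to $\psi(-u_i(\theta))$ for $\theta$ in a countable dense set, and extend by continuity.

(d) By Lemma \ref{lem:step} and \eqref{eq:basic},
\[
\E_{i-1}\psi(v_i)\ge\E_{i-1}v_i\ge c\int\|\theta\|^2dP_i-C\tilde\sigma_i^2\ge c\|\mu_i\|^2-C\tilde\sigma_i^2.
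\]
Now use (b) and $\sigma_i\le\tilde\sigma_i+2\|\mu_i\|$.

(e) The first claim follows from (a) and \eqref{eq:orlicz}. If $\bar\sigma=0$, then $\mathcal L=\{\Psi\}$ by (c). If $\max\Psi>0$, zero is not a maximizer of $\Psi$, so (a) gives $\liminf\sigma_n>0$, a contradiction. Under Assumption \ref{ass:stable}, zero is the only maximizer, and (a) gives $\cC$.
\end{proof}

For the local analysis, define
\[
\chi(\theta):=\psi(-u(\theta))+g^\top\theta,\qquad R(\delta):=\delta L^2(\omega_\delta+\delta L^2).
\]
Then $\E\chi=\Psi$, $|\chi(\theta)|\le CR(\|\theta\|)$, and $R$ is nondecreasing. Since $\omega_\delta\le2L$, Assumption \ref{ass:loss} gives $\E R(\delta)\le C\delta^2$ and $\E R(\delta)^2\le C\delta^3$ for $\delta\le\operatorname{diam}\Theta$.

\begin{lemma}[Remainders]\label{lem:modulus}
There are exponents $t>\gamma$ and $p\in(2t,2)$, and an almost surely finite $\Gamma$, such that for all $k\ge1$ and $\theta\in\Theta$,
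\[
\Big|\sum_{i\le k}(\chi_i(\theta)-\Psi(\theta))\Big|\le\Gamma k^t\|\theta\|^p,\qquad\sum_{i\le k}R_i(\|\theta\|)\le\Gamma\big(k\|\theta\|^2+k^t\|\theta\|^p\big).
\]
\end{lemma}

\begin{proof}
For $j\ge0$, put $\delta_j=2^{-j}\operatorname{diam}\Theta$ and
\[
Y_{k,j}:=\sup_{\|\theta\|\le\delta_j}\Big|\sum_{i\le k}(\chi_i(\theta)-\Psi(\theta))\Big|+\Big|\sum_{i\le k}(R_i(\delta_j)-\E R(\delta_j))\Big|.
\]
This is a submartingale in $k$, and the triangle inequality gives $\E Y_{k,j}\le Ck\delta_j^2$.

For a second bound we use the bracketing maximal inequality \cite[Theorem 2.14.2]{VW96}. For a class of functions whose envelope has $L^2$ norm at most $b$, it bounds the expected supremum of the absolute centred sums of $k$ i.i.d.\ terms by
\[
C\sqrt k\int_0^b\sqrt{1+\log N_{[\,]}(r)}\,dr,
\]
where $N_{[\,]}$ is the $L^2$ bracketing number. The class $\{\chi(\theta):\|\theta\|\le\delta_j\}$ has $b=C\delta_j^{3/2}$. It is $(K+1)L$-Lipschitz in $\theta$, so $N_{[\,]}(r)\le(1+C\delta_j/r)^d$. Bounding the second term of $Y_{k,j}$ through its variance, we get $\E Y_{k,j}\le Ck^{1/2}\delta_j^{3/2}\sqrt{1+j}$.

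Fix $t_0\in(\max\{\gamma,1/2\},1)$. A geometric mean of the two bounds gives
\[
\E Y_{k,j}\le Ck^{t_0}\delta_j^{1+t_0}\sqrt{1+j}.
\]
Set $\eps=(1-t_0)/4$, $t=t_0+\eps$ and $p=1+t_0-\eps$, so that $2t<p<2$. By Doob's inequality,
\[
\PP\Big(\max_{k\le2^l}Y_{k,j}>2^{lt}\delta_j^p\Big)\le C2^{-\eps(l+j)}\sqrt{1+j}.
\]
This is summable over $l,j\ge0$. By Borel--Cantelli, $\sup_{k,j}Y_{k,j}/(k^t\delta_j^p)$ is almost surely finite. For $\theta\neq0$, choose $j$ with $\delta_j/2<\|\theta\|\le\delta_j$. At $\theta=0$ both sums vanish.
\end{proof}

The next lemma is deterministic. It allows an unbounded linear term, because we will apply it before knowing any rate of convergence.

\begin{lemma}[Laplace approximation]\label{lem:laplace}
Suppose Assumption \ref{ass:stable} holds. Let $E_n$ be continuous functions on $\Theta$ and let $z_n=o(\sqrt n)$ be vectors such that
\begin{equation}\label{eq:expansion}
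\sup_{\theta\in\Theta}\frac{|E_n(\theta)-\sqrt n\,z_n^\top\theta-n\Psi(\theta)/(1-\gamma)|}{1+n\|\theta\|^2}\longrightarrow0.
\end{equation}
Let $\nu_n$ be the law of $x=\sqrt n\,\theta$ under the probability measure proportional to $e^{E_n}d\Pi$, and put $r_n=1+\|z_n\|$. Then
\[
\int x\,d\nu_n=A^{-1}z_n+o(r_n),\qquad s_0(\nu_n)=O(r_n).
\]
Along any subsequence on which $z_n$ is bounded, $\int(1+\|x\|^2)\,d|\nu_n-\cN(A^{-1}z_n,A^{-1})|\to0$.
\end{lemma}

\begin{proof}
It suffices to prove the claims along a further subsequence of any given subsequence. This leaves two cases.

Suppose $z_n\to z$. By \eqref{eq:Psi-local}, the unnormalized density $e^{E_n(x/\sqrt n)}\pi(x/\sqrt n)$, extended by zero, converges pointwise to $\pi(0)\exp(z^\top x-x^\top Ax/2)$. By Assumption \ref{ass:stable}, it is eventually bounded by a multiple of $e^{-c\|x\|^2}$. All the claims follow by dominated convergence.

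Suppose instead that $r_n\to\infty$ and $z_n/r_n\to z$. The density of $y=x/r_n$ is proportional to $\pi(r_ny/\sqrt n)\exp(r_n^2e_n(y))$, where $e_n(y):=r_n^{-2}E_n(r_ny/\sqrt n)$. Since $r_n/\sqrt n\to0$, we have $e_n(y)\to z^\top y-y^\top Ay/2$ locally uniformly. For large $n$ we also have $e_n(y)\le1+\|y\|-c\|y\|^2$ on the whole domain, where $\pi$ is bounded above and away from zero. By Laplace's principle, the integral of $e^{\|y\|^2}$ against the law of $y$, outside any ball centred at $A^{-1}z$, tends to zero. So the mean of $y$ tends to $A^{-1}z$ and the mean of $e^{\|y\|^2}$ stays bounded. This gives the first claim and, by Jensen's inequality, the second.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:step}}
\begin{proof}
On $[\min u_n,\max u_n]$, the map $v\mapsto\int\phi(v-u_n)\,dP_n$ is continuous and strictly increasing. It is at most one at the left endpoint and at least one at the right endpoint, so it equals one at a unique point $v_n$. The density $r=\phi(v_n-u_n)$ satisfies $u_n+f'(r)=v_n$. For any probability density $\tilde r$ with respect to $P_n$, convexity gives
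\[
\int[u_n\tilde r+f(\tilde r)]\,dP_n-\int[u_nr+f(r)]\,dP_n\ge v_n\int(\tilde r-r)\,dP_n=0.
\]
By strict convexity, equality requires $\tilde r=r$ almost everywhere.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:bvm}}
\begin{proof}
The statement is equivariant under linear changes of parameter, so we may assume $A=I_d$. By \eqref{eq:A},
\begin{equation}\label{eq:G}
G:=H-\tfrac12I_d=(\tfrac12-\gamma)I_d+(1-\alpha)J.
\end{equation}
By hypothesis, the smallest eigenvalue $\lambda_0$ of $G$ is positive. Equation \eqref{eq:lyap} reads $GV+VG=J$, and so has a unique solution. Define
\[
\zeta_i:=(\psi'(v_i)-1)g_i,\qquad Z_n:=-n^{-1/2}\sum_{i\le n}w_{ni}(g_i+\zeta_i).
\]
Lemma \ref{lem:step} gives $\|\zeta_i\|\le CL_i^3\sigma_i$. Almost surely on $\cC$ we have $\sigma_i\to0$, and hence $Z_n=o(\sqrt n)$.

\medskip\noindent\emph{Step 1: expansion of the log-density.} Dropping the subscript $i$, we have the identity
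\begin{multline*}
\psi(v-u)-\psi(v)+\psi'(v)g^\top\theta-\chi(\theta)\\
=u^2\int_0^1(1-s)\big[\psi''(v-su)-\psi''(-su)\big]ds-(\psi'(v)-1)(u-g^\top\theta).
\end{multline*}
Its absolute value is at most $C|v|(L^2\|\theta\|^2+\|\theta\|\omega_{\|\theta\|})\le C\sigma R(\|\theta\|)$. Therefore
\[
\Big|F_n(\theta)-\sqrt nZ_n^\top\theta-\Psi(\theta)\sum_iw_{ni}\Big|\le\Big|\sum_iw_{ni}(\chi_i(\theta)-\Psi(\theta))\Big|+C\sum_iw_{ni}\sigma_iR_i(\|\theta\|).
\]
Fix a sample path in $\cC$ on which the lemmas hold. By Lemma \ref{lem:modulus} and \eqref{eq:abel}, the first term on the right is at most $C\Gamma n^t\|\theta\|^p$.

Given $\eps>0$, choose $i_0$ such that $\sigma_i\le\eps$ for $i>i_0$. The indices $i\le i_0$ contribute $O(n^\gamma\|\theta\|^p)$ to the second term. The remaining indices contribute at most $C\Gamma\eps(n\|\theta\|^2+n^t\|\theta\|^p)$. Now
\[
n^t\|\theta\|^p\le n^{t-p/2}(1+n\|\theta\|^2),\qquad t-p/2<0.
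\]
Also $\sum_iw_{ni}=n/(1-\gamma)+o(n)$ and $|\Psi(\theta)|\le C\|\theta\|^2$. Since $\eps$ is arbitrary, \eqref{eq:expansion} holds for $(E_n,z_n)=(F_n,Z_n)$. It then also holds for $(\tau_{n+1}F_n,\tau_{n+1}Z_n)$.

So Lemma \ref{lem:laplace} applies to both $Q_n$ and $P_{n+1}$. In particular, almost surely on $\cC$,
\begin{equation}\label{eq:moments}
\sqrt n\,\mu_n=Z_{n-1}+o(1+\|Z_{n-1}\|),\qquad\sqrt n\,\sigma_n=O(1+\|Z_{n-1}\|).
\end{equation}

\medskip\noindent\emph{Step 2: a recursion for $Z_n$.} We have $\psi'(v)-1=(1-\alpha)v+O(v^2)$ uniformly on $I$. By Lemma \ref{lem:step}, $v_n^2\le CL_n^4\sigma_n^2$ and
\[
|v_n-g_n^\top\mu_n|\le CL_n^2\sigma_n^2+\int\|\theta\|\,\omega_{\|\theta\|}(X_n)\,dP_n.
\]
Since $X_n$ is independent of $P_n$ and $\E[L\omega_\delta]\le C\delta$, it follows that
\[
\|\E_{n-1}\zeta_n-(1-\alpha)J\mu_n\|\le C\sigma_n^2,\qquad\E_{n-1}\|\zeta_n\|^2\le C\sigma_n^2.
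\]
By definition, $Z_n=(1-1/n)^{1/2-\gamma}Z_{n-1}-n^{-1/2}(g_n+\zeta_n)$ for $n\ge2$. With $\tilde\zeta_n:=\zeta_n-\E_{n-1}\zeta_n$, we rewrite this as
\begin{equation}\label{eq:Z}
Z_n=\Big(I_d-\frac Gn\Big)Z_{n-1}-\frac{g_n}{\sqrt n}-\frac{\tilde\zeta_n}{\sqrt n}+\frac{b_n}{n},
\end{equation}
which defines an $\mathcal F_{n-1}$-measurable vector $b_n$. Almost surely on $\cC$, \eqref{eq:moments} and $\sigma_n\to0$ give $\sqrt n\sigma_n^2=o(1+\|Z_{n-1}\|)$. Together with \eqref{eq:G} and \eqref{eq:moments}, this shows that $b_n=o(1+\|Z_{n-1}\|)$ almost surely on $\cC$.

\medskip\noindent\emph{Step 3: the linear recursion.} Let $\hat Z_0=0$ and $\hat Z_n=(I_d-G/n)\hat Z_{n-1}-g_n/\sqrt n$. Then $\hat Z_n=\sum_{i\le n}M_{ni}g_i$ for deterministic matrices with $\|M_{ni}\|\le Ci^{-1/2}(i/n)^{\lambda_0}$. In particular, $\max_i\|M_{ni}\|\to0$.

Work in an orthonormal eigenbasis of $G$, with eigenvalues $\lambda_1,\dots,\lambda_d$. The covariance $V_n$ of $\hat Z_n$ satisfies
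\[
V_n^{kl}=(1-\lambda_k/n)(1-\lambda_l/n)V_{n-1}^{kl}+J^{kl}/n.
\]
Hence $V_n^{kl}\to J^{kl}/(\lambda_k+\lambda_l)=V^{kl}$, and Lindeberg's theorem gives $\hat Z_n\Rightarrow\cN(0,V)$.

For fixed $k$, the first $k$ summands of $\hat Z_n$ tend to zero and the rest are independent of $\mathcal F_k$. So the same limit holds conditionally on any event of positive probability in $\bigcup_k\mathcal F_k$. By approximation, it holds conditionally on $\cE$.

\medskip\noindent\emph{Step 4: comparison.} Put $\Delta_n=Z_n-\hat Z_n$. Fix $\eps\in(0,\lambda_0/2)$ and an integer $N\ge\max\{2,\|G\|\}$. For $n\geq N$, define the decreasing events
\[
\Omega_n:=\big\{\|b_k\|\le\eps(1+\|Z_{k-1}\|)\text{ and }\sigma_k\le\eps\text{ for all }N<k\le n\big\}\in\mathcal F_{n-1},
\]
and let $\Omega_\infty$ be their intersection. On $\Omega_n$, for $n>N$,
\[
\Big\|\Big(I_d-\frac Gn\Big)\Delta_{n-1}+\frac{b_n}n\Big\|\le\Big(1-\frac{\lambda_0}{2n}\Big)\|\Delta_{n-1}\|+\frac{\lambda_0}{2n}\cdot\frac{2\eps}{\lambda_0}\big(1+\|\hat Z_{n-1}\|\big).
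\]
Square this using convexity. The remaining term $\tilde\zeta_n/\sqrt n$ is conditionally centred, with conditional second moment at most $C\eps^2/n$ on $\Omega_n$. Since $\E\|\hat Z_n\|^2$ is bounded, the finite numbers $a_n:=\E[\|\Delta_n\|^2\mathbf 1_{\Omega_n}]$ satisfy
\[
a_n\le\Big(1-\frac{\lambda_0}{2n}\Big)a_{n-1}+\frac{C\eps^2}{n}.
\]
Thus $\limsup a_n\le C\eps^2$, with $C$ independent of $N$ and $\eps$. For every $r>0$,
\[
\limsup_n\PP(\cC\cap\{\|\Delta_n\|>r\})\le\PP(\cC\setminus\Omega_\infty)+C\eps^2/r^2.
\]
By Step 2, the first term on the right tends to zero as $N\to\infty$. Letting $\eps\to0$ afterwards shows that $\Delta_n\mathbf 1_\cC\to0$ in probability. Hence $Z_n\Rightarrow\cN(0,V)$ conditionally on $\cE$.

\medskip\noindent\emph{Step 5: conclusion.} Let $\nu_n$ be the law of $\sqrt n\,\theta$ under $Q_n$. By Lemma \ref{lem:laplace}, for each $r<\infty$ and almost surely on $\cC$,
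\[
\mathbf 1\{\|Z_n\|\le r\}\int(1+\|x\|^2)\,d|\nu_n-\cN(Z_n,I_d)|\to0.
\]
Since $Z_n$ is tight given $\cE$, the integral tends to zero in conditional probability. Therefore $\sqrt n\,m_n-Z_n\to0$ and $n\Sigma_n\to I_d$ in conditional probability, and (1) and (2) follow.

For (3), Step 4 shows that $\E[\|Z_n\|^2\mathbf 1_{\Omega_\infty}]$ is bounded. So $\sum_nn^{-2}(1+\|Z_n\|^2)$ is almost surely finite on $\Omega_\infty$, and hence on $\cC$ by letting $N\to\infty$. On $\cC$, Lemma \ref{lem:laplace} gives $n\tr\Sigma_n=O(1+\|Z_n\|^2)$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:coverage}}
\begin{proof}
Work conditionally on $\cE$. By Theorem \ref{thm:bvm}, $Q_n(C_n)\to\cN(0,I_d)(S)$ in probability, and
\[
\Sigma_n^{-1/2}(\theta_0-m_n)\Rightarrow\cN(0,A^{1/2}VA^{1/2}).
\]
Calibration is therefore equivalent to $V=A^{-1}$. By uniqueness in \eqref{eq:lyap}, and restoring $\eta$, this is equivalent to $2H/\eta-A=J/\eta^2$. Substituting \eqref{eq:A} gives \eqref{eq:criterion}.

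If $H$ and $J$ are linearly independent, both coefficients in \eqref{eq:criterion} must vanish. If $\alpha=\gamma=1/2$, then \eqref{eq:A} gives $2H/\eta-A=J/\eta^2\succ0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:consistency} and Corollary \ref{cor:self}}
\begin{proof}
(1) After the normalization $\eta=1$, the central condition holds at a rate $\lambda>K$. Apply \eqref{eq:gap} with $k(y)=e^y-1$, $a=\lambda$ and $b=K$ to get
\[
K^{-1}\big(\E e^{-Ku(\theta)}-1\big)\le-c\|\theta\|^2.
\]
By Lemma \ref{lem:step}, Assumption \ref{ass:stable} holds and $\E_{i-1}\psi(v_i)\ge c\int\|\theta\|^2dP_i$. Lemma \ref{lem:global}(b) and \eqref{eq:orlicz} give $\bar\sigma=0$ almost surely. Lemma \ref{lem:global}(e) then gives $\PP(\cC)=1$.

\medskip
(2) The hypothesis reads $2H\succ J$. In this part, $\eps$ is the parameter in \eqref{eq:feps}. Since $K=3$ for all $\eps$, none of the constants below depends on $\eps$. We have
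\[
0\le\psi(y)-y\le\min\{y^2/4,\eps^2\},\qquad|\psi'-1|\le\eps,\qquad\psi''\le1/2.
\]
Hence $\Psi\le-\E u+\min\{\E u^2/4,\eps^2\}$. On a fixed neighbourhood of zero, the first entry of the minimum and $2H\succ J$ give $\Psi(\theta)\le-c\|\theta\|^2$. Outside it, the second entry gives the same bound for small $\eps$. This proves Assumption \ref{ass:stable}.

Fix a sample path on which Lemma \ref{lem:global} holds. We may assume that the strong laws used below also hold for all parameter values, by a countable dense set and the Lipschitz bound. Put
\[
r:=\sup\{\|\theta\|:\theta\in\arg\max F,\ F\in\mathcal L\}.
\]
We show that $r=0$. Every $F\in\mathcal L$ satisfies $F(0)=0$ and, by \eqref{eq:F}, $F\le-\E u+\eps^2$. Thus $r\le C\eps$.

Let $\theta_1,\theta_2$ maximize the same $F\in\mathcal L$, and let $\bar\theta$ be their midpoint. Write $b:=\frac12(u(\theta_1)+u(\theta_2))-u(\bar\theta)$. For every real $v$, the bounds on $\psi'$ and $\psi''$ give
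\[
\frac{\psi(v-u(\theta_1))+\psi(v-u(\theta_2))}{2}-\psi(v-u(\bar\theta))\le\frac{(u(\theta_1)-u(\theta_2))^2}{16}-b+\eps|b|.
\]
The right-hand side does not involve $v$, so the strong law applies to its weighted averages. With $h=\theta_1-\theta_2$, Assumption \ref{ass:loss} gives
\[
\E(u(\theta_1)-u(\theta_2))^2=h^\top Jh+O(r^3),\qquad\E b=\tfrac18h^\top Hh+o(r^2),\qquad\E|b|\le Cr^2,
\]
uniformly over $\|\theta_1\|,\|\theta_2\|\le r$. Therefore
\[
0\le\frac{F(\theta_1)+F(\theta_2)}2-F(\bar\theta)\le-\frac1{16}h^\top(2H-J)h+o(r^2)+C\eps r^2.
\]
Since $r\le C\eps$, every set $\arg\max F$ has diameter at most $\delta r$, where $\delta=\delta(\eps)$ is deterministic and tends to zero with $\eps$.

By Lemma \ref{lem:global}(a), every weak limit point of $(P_n)$ is supported on such a set. As $e^{1/4}<2$, it follows that $\limsup\tilde\sigma_n\le2\delta r$. Lemma \ref{lem:global}(d) gives $\bar\sigma\le C\delta r$. By Lemma \ref{lem:global}(c), any maximizer $\theta$ of any $F\in\mathcal L$ satisfies
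\[
0\le F(\theta)\le-c\|\theta\|^2+C\delta r\|\theta\|.
\]
Taking the supremum over maximizers gives $r\le C\delta r$. For small $\eps$ this forces $r=0$, and then $\cC$ occurs by Lemma \ref{lem:global}(a).

\medskip
For the converse, $\alpha=1/2$ and $\eta<j_+/2$ imply that $A$ has a negative eigenvalue. By \eqref{eq:Psi-local}, $\Psi$ takes a positive value, and Lemma \ref{lem:global}(e) gives $\PP(\cC)=0$.

Corollary \ref{cor:self} now follows from Corollary \ref{cor:coverage} with $\cE=\cC$. Case (a) is part (1) with $K=2$, and case (c) is part (2). In case (b), the central condition holds at some rate, and $K$ can be chosen independently of $\eta$ for large $\eta$, so part (1) applies.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:transition}}
\begin{proof}
Here we do not normalize $\eta$. Write $\Psi_\eta(\theta)=\E\psi(-u(\theta)/\eta)$ and define
\[
\eta_c:=\inf\{\eta>0:\Psi_\eta\le0\text{ on }\Theta\}.
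\]
This is finite by \eqref{eq:basic} and $\psi(y)\le y+Cy^2$. It is at least $j_+/2$ by \eqref{eq:Psi-local}. For the Jeffreys divergence $0<\psi''\le\psi'/2$, so the argument for \eqref{eq:sandwich} gives $\psi(y)\le2(e^{y/2}-1)$. Hence the central condition at rate $\lambda$ implies $\eta_c\le1/(2\lambda)$.

If $\eta>\eta_c$, choose $\eta'<\eta$ with $\Psi_{\eta'}\le0$. Then \eqref{eq:gap} with $k=\psi$, $a=1/\eta'$ and $b=1/\eta$ gives Assumption \ref{ass:stable}.

Each of the three events in the statement implies $n^{-1}\sum_{i\le n}\tr\Sigma_i\to0$. For the third event this is Kronecker's lemma. By Lemma \ref{lem:global}(a), the total variance of $P_{i+1}$ is $O(\tr\Sigma_i)$. So \eqref{eq:orlicz} gives $\langle\tilde\sigma_i^2\rangle_n\to0$. Since $\psi(y)\ge y$ by convexity, Lemma \ref{lem:global}(d) gives $\bar\sigma=0$.

If $\eta<\eta_c$, then $\Psi_\eta$ takes a positive value, and all three events are null by Lemma \ref{lem:global}(e). If $\eta>\eta_c$, the same lemma shows that each of them implies $\cC$ almost surely. Conversely, $\cC$ implies $\Sigma_n\to0$ by compactness, and it implies the third event almost surely by Theorem \ref{thm:bvm}(3).

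Finally, \eqref{eq:failsafe} is trivial if $\PP(\cC)=0$. Otherwise it is Corollary \ref{cor:coverage} with $\cE=\cC$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:free}}
\begin{proof}
Let $\lambda$ be a rate at which the central condition holds, and choose $k_0$ with $\eta_{k_0}>2/\lambda$. By Theorems \ref{thm:consistency} and \ref{thm:transition}, the criterion at $k_0$ is bounded in $n$ by an almost surely finite $M$. Only indices $k\le M$ can then be selected.

For each such $k$, the criterion is integer-valued and nondecreasing in $n$. It is therefore eventually constant or eventually larger than $M$. Hence $k_n$ is eventually equal to some $k_\infty$ whose criterion is bounded.

By Theorem \ref{thm:transition}, the event $\cE_k=\{k_\infty=k\}$ is contained, up to a null set, in the consistency event of $Q^{(k)}_n$. If $\PP(\cE_k)>0$, then $\eta_k>\eta_c$, and $Q_n^{(k)}$ is calibrated on $\cE_k$ by Corollary \ref{cor:coverage}. Summing over $k$ and using $\PP(k_n\ne k_\infty)\to0$ completes the proof.
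\end{proof}

\end{document}
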